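\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Steer}{\textsc{Steer}}

\title{\bf Multi-Robot Estimation and Coverage with Large Teams\\
on Bounded-Degree Graphs:\\ Separating Centroidal from Global Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of learning a sensory field during coverage depends on
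the number of robots $N$ and the horizon $T$. The environment is a graph with
bounded degrees, bounded integer edge lengths and $O(N)$ vertices. The field
has a well-conditioned Gaussian prior restricted to a positive interval, and
travel is not charged. Wei, McDonald and Srivastava measured regret by the
deviation from a centroidal Voronoi partition and bounded it by
$O(T^{2/3}\log^3T)$. We give a polynomial-time algorithm for which this regret
is $O(N+\log T)$ in expectation, once $N$ exceeds a (very large) constant. The
algorithm explores by passing from one centroidal partition to another. We then
show that the worst-case expected regret against the globally optimal
deployment is $\min\{N\sqrt T,\,N^{4/3}T^{1/3}\}$, up to constants for
$T\le N^2$ and up to a factor $(\log T)^{1/3}$ otherwise. The lower bound
applies to all policies, whatever their computation and communication, on
graphs built from locally testable codes. For $T\le N^2$, the regret per robot
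is therefore bounded under the first benchmark and of order $\sqrt T$, in the
worst case, under the second.
\end{abstract}

\section{Introduction}

A robot team sent into an unfamiliar environment must find out where it is
needed while it is already on duty. A measurement taken away from a robot's
post improves later decisions and degrades present service. Teams are meant to
be scaled up, so it matters whether this conflict becomes milder or more severe
as the team and its environment grow.

In the \emph{coverage problem}~\cite{Cortes}, robots divide an environment
among themselves and choose positions that minimize the distance to the points
they serve, weighted by a sensory field $\phi$. When $\phi$ is known, Lloyd's
algorithm~\cite{Lloyd} and its gossip variant for graphs~\cite{Durham} lead to
a \emph{centroidal Voronoi partition}, which is a local optimum of this cost.
Adaptive schemes that learn $\phi$ from measurements are developed, for
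example, in~\cite{Schwager,Todescato}.

Two benchmarks have been used to quantify the cost of learning. Benevento
\emph{et al.}~\cite{Benevento} compare with the global optimum, under the
assumption that Lloyd's algorithm finds it. Wei, McDonald and
Srivastava~\cite{Wei} avoid that assumption through a \emph{coverage regret}
that vanishes at every centroidal Voronoi partition. Their algorithm, DSLC,
alternates between learning and coverage and has expected regret
$O(T^{2/3}\log^3T)$ on a fixed graph. They extend the approach to multiple
tasks in~\cite{Wei2}. The exponent $2/3$ is the usual minimax exponent when
informative actions are costly~\cite{Kirschner}, while for a single comparison
under a continuous prior, sequential testing gives the exponent
$1/3$~\cite{Chernoff}. A different objective, the total density within sensing
range, is studied in~\cite{Prajapat,Zhang}, and~\cite{Zhang} obtains
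approximate regret of order $\sqrt T$ for it.

In this paper, the environment grows in proportion to the team. The graph has
bounded degrees and bounded integer edge lengths, and the prior is a
well-conditioned Gaussian restricted to a positive interval
(Assumptions~\ref{as:graph} and~\ref{as:prior}). The two benchmarks coincide
for one robot. We show that for large teams they differ sharply, and that the
difference persists with unlimited computation.

We make three contributions in this setting. First, for every team larger than
a constant, we achieve expected coverage regret $O(N+\log T)$ in polynomial
time (Theorem~\ref{th:local}). The reason is structural: any sufficiently small
fraction of the vertices can be included among the robot positions of a
centroidal Voronoi partition. The team can therefore take measurements
anywhere, and can remove every close decision by occupying the vertices
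involved. Second, against the global optimum we achieve expected regret
$O(\min\{N\sqrt T,\,N^{4/3}(T\log T)^{1/3}\})$, with no claim of computational
efficiency (Theorem~\ref{th:upper}). Third, we construct unweighted graphs with
independent field values on which every policy has expected global regret
$\Omega(\min\{N\sqrt T,\,N^{4/3}T^{1/3}\})$ (Theorem~\ref{th:lower}).

These results concern rates, and their constants are too large for practical
use. They do not cover small teams or arbitrarily many vertices per robot, both
of which~\cite{Wei} allows.

Several tools come from earlier work. The deterministic epochs
follow~\cite{Wei}, and robot relocation is the swap move of $k$-median local
search~\cite{Arya}. The global upper bound combines the isolation
lemma~\cite{MVV,BV} with coordinate elimination in the style of combinatorial
pure exploration~\cite{Chen}. The lower bound uses the codes
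of~\cite{DELLM,PK}, and its translation argument is a continuous relative of
Ta-Shma's proof of the isolation lemma~\cite{TaShma}.

Section~\ref{sec:problem} sets up the model. Sections~\ref{sec:algorithm}
and~\ref{sec:analysis} describe and analyze the algorithm for coverage regret.
Section~\ref{sec:global} treats the global benchmark, and
Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}

We use the graph model of~\cite{Wei}, with assumptions that keep its local
structure fixed as $N$ grows. They involve an integer $b\ge2$ and a noise level
$\sigma>0$. Throughout, $C$ and $c$ denote positive constants that depend only
on $b$ and $\sigma$ and may change from line to line.

\subsection{Graph Representation of Environment}

Let $G=(V,E)$ be a connected undirected graph with $m=|V|$ vertices and
positive edge lengths. We write $d_G$ for shortest-path distance and $G[Q]$ for
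the subgraph induced by $Q\subseteq V$. The \emph{hop} distance counts edges
and ignores their lengths.

\begin{assumption}\label{as:graph}
Every degree is at most $b$, every edge length belongs to $\{1,\dots,b\}$, and
$N\le m\le bN$.
\end{assumption}

Grids with obstacles are examples. At most $b^{r+1}$ vertices lie within $r$
hops of any vertex.

\subsection{Sensory Field and Measurements}

The field $\phi\in\real^V$ is drawn once and is not revealed. A measurement at
$v$ returns $\phi_v$ plus independent $\mc N(0,\sigma^2)$ noise. Coverage
weights must be positive, so we restrict the Gaussian prior to a box.

\begin{assumption}\label{as:prior}
The field has law $\mc N(\mu_0,\Lambda_0^{-1})$ conditioned on $[1,2]^V$, where
$\mu_0\in[1,2]^V$ and every row of $\Lambda_0$ has absolute sum at most $b$.
\end{assumption}

On the box, the partial derivatives of the log-density are at most $b$ in
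absolute value. Hence
\begin{equation}\label{eq:density}
\text{given all other coordinates, each $\phi_v$ has a density bounded by $e^b$.}
\end{equation}

\begin{remark}
The squared exponential kernel of~\cite{Wei} meets the condition on $\Lambda_0$
when the vertices are points of the plane separated by a fixed multiple of the
length scale. The smallest eigenvalue of the covariance matrix is then bounded
below uniformly in $m$~\cite[Ch.~12]{Wendland}. Conjugating this matrix by
$\operatorname{diag}(e^{t\|v-v_0\|})$ changes it by $O(t)$ in operator norm for
small $t$, so the entries of its inverse decay exponentially with distance.
\end{remark}

\subsection{Voronoi Partition and Coverage Cost}

A \emph{state} $x=(\eta,P)$ consists of a partition of $V$ into connected
\emph{cells} $P_1,\dots,P_N$ and robot positions $\eta_i\in P_i$. For
$v\in P_i$, let $a_v(x)=d_{G[P_i]}(\eta_i,v)$. The coverage cost under weights
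$u\in\real^V$ is
\[
\mc H(x,u)=\sum_{v\in V}a_v(x)\,u_v .
\]
We always have $a_v(x)\ge d_G(\eta,v):=\min_i d_G(\eta_i,v)$. The state is
\emph{Voronoi} if equality holds at every vertex. It is \emph{centroidal
Voronoi} if, in addition, no robot can lower the cost by moving inside its
cell. The \emph{radius} of $x$ is $\max_v a_v(x)$.

\subsection{Performance Evaluation}

At each time $t$, a policy selects a state $x_t=(\eta_t,P_t)$ using all earlier
measurements, and each robot then measures the field at its position. We do not
charge for travel or communication.

\begin{definition}[Coverage regret~\cite{Wei} and global regret]
The instantaneous \emph{coverage regret} is
\[
R_t=\Big[\mc H(x_t,\phi)-\min_{\eta}\mc H\big((\eta,P_t),\phi\big)\Big]
+\Big[\mc H(x_t,\phi)-\sum_{v}d_G(\eta_t,v)\phi_v\Big].
\]
The instantaneous \emph{global regret} is
$R_t^*=\mc H(x_t,\phi)-\min_x\mc H(x,\phi)$.
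\end{definition}

We have $0\le R_t\le2R_t^*$, and $R_t=0$ exactly when $x_t$ is centroidal
Voronoi for $\phi$. If $N=1$, then $R_t=R_t^*$.

\section{Deterministic Sequencing of Centroidal Partitions (DSCP) Algorithm}
\label{sec:algorithm}

DSCP (Algorithm~\ref{alg}) has no separate exploration phase. In each epoch it
estimates the field and finds the vertices involved in close decisions. It then
runs through a fixed number of states that occupy those vertices and, between
them, all other vertices. We use the constants
\[
D=70b^2,\qquad L=289b^3,\qquad \beta=\tfrac12\,b^{-2L-1}.
\]

\subsection{Near Ties}

Let $B(v)$ be the set of vertices within $2D$ hops of $v$. Given a connected
set $Q\subseteq B(v)$ containing $v$ and another vertex $v_0$, define
$z\in\mathbb Z^V$ by
\[
z_{v'}=d_{G[Q]}(v_0,v')-d_{G[Q]}(v,v')\quad(v'\in Q),\qquad
z_{v'}=0\quad(v'\notin Q).
\]
Then $z^\top u$ is the saving when a robot with cell $Q$ moves from $v_0$ to
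$v$, and $z_v\ge1$. Let $\mc Z_v$ be the set of all these vectors. In a state
of radius at most $D$, the saving from moving a robot to another vertex $v$ of
its cell is $z^\top u$ for some $z\in\mc Z_v$.

Fix $K=K(b)$ that bounds $|B(v)|$, $|\mc Z_v|$ and $\|z\|_1$ for all $v$ and
$z\in\mc Z_v$. Set $\delta=\beta/(32e^{b+2}bK^2)$. The set of \emph{near ties}
at level $\gamma$ is
\[
\mc T(u,\gamma)=\{v:\ |z^\top u|\le\gamma\text{ for some }z\in\mc Z_v\}.
\]

\subsection{Steering a Centroidal Partition}

The routine $\Steer(u,F,\tau)$ takes weights $u\in[1,2]^V$, a set $F$ of at
most $\beta N$ vertices to be occupied, and a tolerance $\tau\in(0,1/2]$. It
gives each vertex and each cell a \emph{price},
\[
\lambda(v)=\min\{L,\tfrac12\operatorname{hop}(v,F)\},\qquad
\lambda(P_i)=\min_{v\in P_i}\lambda(v),
\]
with $\lambda\equiv L$ if $F$ is empty. Low prices draw robots toward $F$. They
do not distort the choice of centroids, because a robot's price depends only on
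its cell. A robot is \emph{spare} if $\lambda(P_i)=L$ and $|P_i|\le2b$. The
routine uses two operations.

\emph{Repartition.} The input consists of distinct positions $\eta$ and a
partition into connected cells, each owned by a robot standing in it. One robot
may own no cell. Let $a_v$ be the distance from $v$ to its owner inside its
cell, and call $v$ \emph{tight} if $a_v=d_G(\eta,v)$. Build a shortest-path
forest rooted at $\eta$, in which the parent of each unoccupied tight vertex is
its predecessor on a shortest path from its owner inside its cell. The trees
are the new cells.

\emph{Relocation to an unoccupied vertex $v$.} Merge the cell of a spare robot
into an adjacent cell, place that robot at $v$, and repartition.

Starting from any state, \Steer{} applies the first applicable rule below,
until none applies.
\begin{enumerate}
\item If the state is not Voronoi, repartition.
\item If the radius exceeds $D$, relocate to a vertex that attains the radius.
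\item If a vertex of $F$ is unoccupied, relocate to it.
\item If a robot can save more than $\tau$ by moving inside its cell, move it.
\end{enumerate}

\subsection{Epoch Schedule}

Assume $N\ge N_0:=8K/\beta$. Split $V$ evenly into $q=\lceil4b/\beta\rceil$
groups $V_1,\dots,V_q$. Each has at most $\beta N/4+1\le\beta N/2$ vertices, so
every call to \Steer{} in Algorithm~\ref{alg} has a valid input.

\begin{algorithm}[ht]
\caption{DSCP}\label{alg}
Set $\hat\phi_v=1$ for all $v$\;
\For{epoch $j=0,1,2,\dots$}{
  Set $F=\mc T(\hat\phi,\delta)$ if this set has at most $\beta N/2$ elements,
  and $F=\emptyset$ otherwise\;
  \For{$i=1,\dots,q$}{
    Hold the state $\Steer(\hat\phi,F\cup V_i,\delta2^{-j})$ for $2^j$ steps,
    recording the measurements on $V_i$\;
  }
  Replace each $\hat\phi_v$ by the mean of its $2^j$ records from this epoch,
  clipped to $[1,2]$\;
}
\end{algorithm}

\section{Analysis of DSCP Algorithm}\label{sec:analysis}

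We first show that \Steer{} can occupy any small set. We then show that the
near ties form such a set with high probability, and combine the two facts to
bound the regret. Assumptions~\ref{as:graph} and~\ref{as:prior} and $N\ge N_0$
are in force.

\subsection{Convergence of the Steering Routine}

\begin{lemma}[Repartition]\label{lem:repart}
Repartition is well defined and returns a Voronoi state. If it lowers the cost
by $\Gamma$, then the total price of the robots that already owned cells rises
by at most $\Gamma/2$.
\end{lemma}

\begin{proof}
Let $v$ be tight, and let $v'$ be its predecessor inside its cell, joined to it
by an edge of length $w$. Then
$a_{v'}=a_v-w=d_G(\eta,v)-w\le d_G(\eta,v')\le a_{v'}$. So $v'$ is tight and is
a valid parent in a shortest-path forest. The new state is thus Voronoi, and
tight vertices keep their owners.

A vertex that changes owner is not tight. Its distance falls by at least $1$,
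since lengths are integers, and its weight is at least $1$. No distance
increases, so at most $\Gamma$ vertices change owner.

Suppose cell $P_i$ loses $k_i$ vertices. It keeps $\eta_i$, so from any vertex
of $P_i$ a simple path to $\eta_i$ inside $P_i$ meets a retained vertex within
$k_i$ hops. The price of the cell therefore rises by at most $k_i/2$. Summing
over $i$ proves the claim.
\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
From any state $x^0$, $\Steer(u,F,\tau)$ stops after at most $Cm^2/\tau$ rule
applications. Its output $x$ is Voronoi, has radius at most $D$, and occupies
every vertex of $F$. No robot can save more than $\tau$ inside its cell, and
\begin{equation}\label{eq:overhead}
\mc H(x,u)\le\mc H(x^0,u)+Lb^{2L+1}|F|.
\end{equation}
\end{lemma}

\begin{proof}
A cell of price below $L$ contains a vertex within $2L$ hops of $F$. There are
at most $b^{2L+1}|F|\le N/2$ such cells. The remaining cells, at least $N/2$ in
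number, contain at most $bN$ vertices in total. Hence a spare robot always
exists.

We show that each rule lowers the potential
\[
\Psi(x)=\mc H(x,u)+\sum_{i=1}^N\lambda(P_i)\ \in\ [0,\,2bm^2+LN]
\]
by at least $\tau$. Rule~4 does so because it changes no price. Rule~1 lowers
$\Psi$ by at least $1/2$, by Lemma~\ref{lem:repart}.

Consider a relocation to $v$ from a Voronoi state of radius $\rho$. After the
merge, each of the at most $2b$ transferred vertices is within $\rho+2b^2$ of
its new owner, and no other distance has increased. The cost thus rises by at
most $4b(\rho+2b^2)$. The price of the receiving cell does not rise, and the
relocated robot exchanges the price $L$ for at most $\lambda(v)$. If the final
repartition saves $\Gamma$, then Lemma~\ref{lem:repart} gives
\begin{equation}\label{eq:relocate}
\Delta\Psi\le4b(\rho+2b^2)-L+\lambda(v)-\Gamma/2 .
\end{equation}

Under Rule~2, $\rho>70b^2$ and $d_G(\eta,v)=\rho$. A shortest path from $v$ to
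its robot has at least $\rho/(4b)$ vertices within distance $\rho/4$ of $v$.
The repartition lowers each of their distances from at least $3\rho/4$ to at
most $\rho/4$. So $\Gamma\ge\rho^2/(8b)$, and~\eqref{eq:relocate} gives
\[
\Delta\Psi\le8b^3-\rho\Big(\frac{\rho}{16b}-4b\Big)\le8b^3-26b^3\le-1 .
\]
Under Rule~3, $\rho\le D$ and $\lambda(v)=0$, so
$\Delta\Psi\le288b^3-L\le-1$.

This bounds the number of applications, and the listed properties express that
no rule applies to $x$. Finally, $\Psi(x)\le\Psi(x^0)\le\mc H(x^0,u)+LN$, while
all but $b^{2L+1}|F|$ cells of $x$ have price $L$. This
gives~\eqref{eq:overhead}.
\end{proof}

There are finitely many states, so a small enough $\tau$ makes the output
exactly centroidal. Thus \emph{every set of at most $\beta N$ vertices is
occupied in some centroidal Voronoi state.}

\subsection{Scarcity of Near Ties}

\begin{lemma}[Few near ties]\label{lem:ties}
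$\Prob\big(|\mc T(\phi,2\delta)|>\beta N/8\big)\le e^{-\beta N/(8K)}$.
\end{lemma}

\begin{proof}
On this event, greedy selection gives $k=\lceil\beta N/(8K)\rceil$ near ties
that are pairwise more than $2D$ hops apart. Fix any $k$ vertices with this
separation. For each of them, the event $v\in\mc T(\phi,2\delta)$ does not
involve the field values at the other $k-1$. By~\eqref{eq:density} and
$z_v\ge1$, its probability given all coordinates except $\phi_v$ is at most
$4e^bK\delta$. Removing the events one at a time shows that all $k$ occur with
probability at most $(4e^bK\delta)^k$. A union bound gives
\[
\binom mk(4e^bK\delta)^k\le
\Big(\frac{8ebK}{\beta}\cdot4e^bK\delta\Big)^k=e^{-k}.\qedhere
\]
\end{proof}

\subsection{An Upper Bound on Expected Coverage Regret}

\begin{theorem}\label{th:local}
Under Assumptions~\ref{as:graph} and~\ref{as:prior}, if $N\ge N_0$, then for
every $T\ge2$ DSCP satisfies
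\[
\E\Big[\sum_{t=1}^TR_t\Big]\le CN\big(1+e^{-cN}\log T\big)\in O(N+\log T).
\]
Up to time $T$, it changes state $O(\log T)$ times and uses a number of
arithmetic operations polynomial in $m$ and $T$.
\end{theorem}

\begin{proof}
The proof has four steps.

\smallskip\noindent\textbf{Step 1 (Estimation errors):}
By Lemma~\ref{lem:steer}, every state used is Voronoi and has radius at most
$D$. So $R_t$ is the sum over robots of the largest true saving available
inside the cell, and each robot contributes at most $2K$. Epoch $0$ therefore
costs at most $CN$.

The same lemma shows that all scheduled measurements are taken. In epoch
$j\ge1$ we thus have $|\hat\phi_v-\phi_v|\le|\xi_v|$, where the $\xi_v$ are
$\mc N(0,\sigma^22^{1-j})$ and independent of $\phi$. Call $v$
\emph{inaccurate} if $|\xi_v|>\delta/K$. The number $I_j$ of inaccurate
vertices satisfies $\E I_j\le2m\exp(-c2^j)$. In Steps 2 and 3, fix a time $t$
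in epoch $j\ge1$, and let $\mc G=\{|\mc T(\phi,2\delta)|\le\beta N/4\}$.

\smallskip\noindent\textbf{Step 2 (Regret on typical fields):}
If $v\in\mc T(\hat\phi,\delta)$ and $B(v)$ has no inaccurate vertex, then
$v\in\mc T(\phi,2\delta)$. On $\mc G$, it follows that
$|\mc T(\hat\phi,\delta)|\le\beta N/4+KI_j$.

Suppose $KI_j\le\beta N/4$. Then $F=\mc T(\hat\phi,\delta)$, and every vertex
of $F$ is occupied. Consider moving a robot to another vertex $v$ of its cell,
and let $z\in\mc Z_v$ describe the move. Since $v$ is unoccupied,
$|z^\top\hat\phi|>\delta$. Since Rule~4 does not apply,
$z^\top\hat\phi\le\delta$. Hence $z^\top\hat\phi<-\delta$, and $z^\top\phi<0$
unless the cell contains an inaccurate vertex. This gives $R_t\le2KI_j$.

If instead $KI_j>\beta N/4$, then $R_t\le2KN\le8K^2I_j/\beta$. The two cases
together give
\begin{equation}\label{eq:typical}
\E[R_t\one_{\mc G}]\le CN\exp(-c2^j).
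\end{equation}

\smallskip\noindent\textbf{Step 3 (Regret on exceptional fields):}
Put $r_z=\delta2^{-j}+\sum_{v'}|z_{v'}||\xi_{v'}|$, so that
$\E r_z^2\le C2^{-j}$. Every available move has estimated saving at most
$\delta2^{-j}$, and hence true saving at most $r_z$. Therefore
\[
R_t\le\sum_{v\in V}\sum_{z\in\mc Z_v}r_z\,\one\{0<z^\top\phi\le r_z\}.
\]
Let $\mc B_v$ be the event that $\mc T(\phi,2\delta)\setminus B(v)$ has more
than $\beta N/8$ elements. It contains $\mc G^c$, since $K\le\beta N/8$. It
does not involve $\phi_v$, and $\Prob(\mc B_v)\le e^{-cN}$ by
Lemma~\ref{lem:ties}. Given $\xi$ and all coordinates except $\phi_v$, the
event $0<z^\top\phi\le r_z$ has probability at most $e^br_z$. Consequently,
\begin{equation}\label{eq:exceptional}
\E[R_t\one_{\mc G^c}]\le\sum_v\sum_{z\in\mc Z_v}e^b\,\E[r_z^2]\,\Prob(\mc B_v)
\le CNe^{-cN}2^{-j}.
\end{equation}

\smallskip\noindent\textbf{Step 4 (Summation):}
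Epoch $j$ lasts $q2^j$ steps, and only epochs with $2^j\le T$ begin by time
$T$. The bounds~\eqref{eq:typical} sum to at most $CN$, and the
bounds~\eqref{eq:exceptional} sum to at most $CNe^{-cN}\log T$. Each epoch
makes $q$ calls to \Steer{}, each with at most $Cm^2T$ rule applications. This
proves the remaining claims.
\end{proof}

\begin{remark}
Steps 1 and 2 do not use the prior. For every fixed field in $\mc G$, the
expected regret over the infinite horizon is at most $CN$.
\end{remark}

\begin{remark}
Low coverage regret is compatible with low cost. The proof works with any
smaller constant $\beta$, at the expense of larger $N_0$ and $C$. Given
$\varepsilon>0$, inequality~\eqref{eq:overhead} then shows that the state used
costs at most $\varepsilon N$ more, under $\hat\phi$, than the state from which
\Steer{} starts. That state may come from any $k$-median algorithm.
\end{remark}

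\section{Regret Against the Global Optimum}\label{sec:global}

Against the global optimum, extra robots at measurement sites and near ties are
no longer free. We bound the resulting regret from above and then from below.

\subsection{An Upper Bound on Expected Global Regret}

Let $\mc A\subseteq\{0,\dots,D\}^V$ be the set of vectors $a(x)$ of Voronoi
states of radius at most $D$. When $F=\emptyset$, every rule of \Steer{} lowers
the cost. Hence, for $\phi\in[1,2]^V$, every optimal state has $a(x)\in\mc A$.

For $u\in\real^V$, let $a^*(u)$ minimize $a^\top u$ over $\mc A$. It is unique
for almost every $u$. If $u$ and $u'$ differ only at $v$, then adding their
optimality inequalities gives $(a_v^*(u')-a_v^*(u))(u'_v-u_v)\le0$. Thus
\begin{equation}\label{eq:monotone}
\text{as a function of $u_v$, the entry $a^*_v(u)$ is nonincreasing with values
in $\{0,\dots,D\}$.}
\end{equation}

\begin{lemma}[Quadratic loss]\label{lem:quad}
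If $\xi\sim\mc N(0,\varsigma^2I)$ is independent of $\phi$, then
$\E\big[(a^*(\phi+\xi)-a^*(\phi))^\top\phi\big]\le e^bDm\varsigma^2$.
\end{lemma}

\begin{proof}
By optimality of $a^*(\phi+\xi)$, the loss is at most
$(a^*(\phi)-a^*(\phi+\xi))^\top\xi$. Let $\xi^{(v)}$ be $\xi$ with its $v$-th
entry set to zero. Both $a^*(\phi)$ and $a^*(\phi+\xi^{(v)})$ are independent
of $\xi_v$, so the expectation of this bound equals
\[
\sum_v\E\big[\xi_v\big(a_v^*(\phi+\xi^{(v)})-a_v^*(\phi+\xi)\big)\big].
\]
By~\eqref{eq:monotone}, the absolute value of the inner difference integrates
over $\phi_v\in\real$ to at most $D|\xi_v|$. By~\eqref{eq:density}, each term
is at most $e^bD\varsigma^2$.
\end{proof}

We use the following standard fact~\cite[Chs.~2 and~5]{Ledoux}. If $X$ has
density $e^{-\nu\|x\|_2^2/2}$ times a log-concave function, and $g$ is
$1$-Lipschitz, then
\begin{equation}\label{eq:conc}
\Prob(|g(X)-\E g(X)|>t)\le2e^{-\nu t^2/2}.
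\end{equation}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:graph} and~\ref{as:prior}, for every $N\ge N_0$ and
$T\ge2$ there is a policy with
\[
\E\Big[\sum_{t=1}^TR_t^*\Big]\le
C\min\big\{N\sqrt T,\ N^{4/3}(T\log T)^{1/3}\big\}.
\]
\end{theorem}

\begin{proof}
We give one policy for each term.

\smallskip\noindent\textbf{Step 1 (Uniform sampling):}
In a state of radius at most $D$, each cell has at most $K$ vertices. With the
partition held fixed, any set $U$ can be measured once in $K$ steps. Only the
robots whose cells meet $U$ need to move, so the cost rises by at most $C|U|$
per step.

Measure all of $V$ in this way $\lceil\sqrt T\rceil$ times, and then use $a^*$
of the sample means. By Lemma~\ref{lem:quad}, the expected regret is at most
$CN\sqrt T$. This settles the case $T\le N^2$. From now on, let $T>N^2$.

\smallskip\noindent\textbf{Step 2 (Elimination policy):}
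Let $2^J$ be the largest power of two not exceeding $(T^2/(m\log T))^{1/3}$.
Let $\tilde\phi=\phi+\xi$, where $\xi\sim\mc N(0,\sigma^22^{-J}I)$ is the mean
noise of a final batch of $2^J$ measurements per vertex. We regard this noise
as drawn in advance. The policy aims to find $a^*(\tilde\phi)$ without
collecting most of that batch.

Start with $\mc A_0=\mc A$, and let $U_j$ denote the set of coordinates on
which the members of $\mc A_j$ disagree. In stage $j=0,\dots,J$, take any state
with vector in $\mc A_j$, and measure $U_j$ a further $2^j$ times. Discard all
other measurements. For each $v\in U_j$ and each value $r$ that $a_v$ takes on
$\mc A_j$, define
\[
g_{v,r}(u)=\min_{a\in\mc A_j:\,a_v=r}a^\top u-\min_{a\in\mc A_j}a^\top u .
\]
Let $\Delta_j=C_1\sqrt{m2^{-j}\log T}$, where $C_1$ is chosen below. Whenever
the posterior mean of $g_{v,r}(\tilde\phi)$ exceeds $\Delta_j$, delete all
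vectors with $a_v=r$. The remaining vectors form $\mc A_{j+1}$.

After stage $J$, collect the final batch on $U_{J+1}$ in the same way. This
reveals the minimizer of $a^\top\tilde\phi$ over $\mc A_{J+1}$, which is used
for the rest of the horizon.

\smallskip\noindent\textbf{Step 3 (Correctness of the eliminations):}
The function $g_{v,r}$ depends only on the coordinates in $U_j$ and is
$D\sqrt m$-Lipschitz. After stage $j$, the posterior density of $\phi$ is
$\exp(-2^j\|\phi_{U_j}\|_2^2/(2\sigma^2))$ times a log-concave function.
Marginals of log-concave functions are log-concave, so the pair
$(\phi_{U_j},\xi_{U_j})$ satisfies~\eqref{eq:conc} with $\nu=2^j/\sigma^2$.

There are at most $CT^2$ triples $(j,v,r)$. For large enough $C_1$, the event
$\mc E$ that every $g_{v,r}(\tilde\phi)$ is within $\Delta_j$ of its posterior
mean therefore has probability at least $1-1/T$. The same estimate shows that
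the minimizer over $\mc A_j$ survives stage $j$ with positive posterior
probability, so $\mc A_{j+1}$ is never empty. On $\mc E$, the vector
$a^*(\tilde\phi)$ is never deleted, because its gaps are all zero.

\smallskip\noindent\textbf{Step 4 (Number of undecided vertices):}
Suppose $\mc E$ holds and $v\in U_{j+1}$. Then some $a\in\mc A$ with
$a_v\ne a_v^*(\tilde\phi)$ is within $2\Delta_j$ of optimal for $\tilde\phi$.
The entries are integers, so shifting $\tilde\phi_v$ by $3\Delta_j$ in a
suitable direction changes $a_v^*$. By~\eqref{eq:monotone}, $\tilde\phi_v$ lies
within $3\Delta_j$ of one of at most $D$ points determined by the other
coordinates. By~\eqref{eq:density},
\[
\E\big[|U_{j+1}|\one_{\mc E}\big]\le6e^bDm\Delta_j .
\]

\smallskip\noindent\textbf{Step 5 (Summation):}
On $\mc E$, a step spent measuring $U_j$ costs at most $C|U_j|$ more than
$a^*(\tilde\phi)^\top\phi$, and the steps after the final batch cost nothing
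more. Off $\mc E$, each step costs at most $CN$. Adding the loss from
Lemma~\ref{lem:quad}, the expected regret is at most
\[
CN+C\sum_{j=0}^J2^jm\Delta_j+CTm2^{-J}\le Cm^{4/3}(T\log T)^{1/3}.\qedhere
\]
\end{proof}

\subsection{Identifying the Best of Many Distant Alternatives}

The lower bound rests on the following lemma, which does not refer to coverage.
It shows that an optimum is expensive to identify when it is correlated with
the weights and far from all its competitors.

\begin{lemma}[Cost of identification]\label{lem:ident}
For every $\alpha\in(0,1]$ there is $A\ge2$ with the following property. Let
$\theta\in\real^n$ have independent standard normal entries conditioned on
$[-A,A]$. Let $\mc Y\subseteq\{-1,1\}^n$ have pairwise Hamming distances at
least $\kappa n$, where $\kappa>0$, and let $h:\mc Y\to\real$ be a random
function independent of $\theta$. Let $y^*$ maximize $g(y)=y^\top\theta+h(y)$,
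and suppose that $\E[\theta^\top y^*]\ge\alpha n$.

Consider any procedure that knows $h$, adaptively takes a bounded number of
measurements of entries of $\theta$ with $\mc N(0,\sigma_1^2)$ noise, and
outputs $\hat y\in\mc Y$. Let $S$ be its expected number of measurements, and
let $\mc L=\E[g(y^*)-g(\hat y)]$. Then
\[
S+T\mc L\ge c_1n^{4/3}T^{1/3}\qquad\text{for all }T\ge n^2,
\]
where $c_1>0$ depends only on $\alpha$, $\kappa$ and $\sigma_1$.
\end{lemma}

\begin{proof}
Let $\zeta$ be twice the density of an entry of $\theta$ at $A-1$, and choose
$A$ so that $\zeta\le\alpha/8$. Let $f$ be the density of $\theta$. Given $h$,
let $\Omega_y$ be the set of $\theta\in[-A,A]^n$ for which $y$ is the unique
maximizer. These sets partition the cube up to a null set. The integrals below
are taken for fixed $h$ and then averaged over $h$.

\smallskip\noindent\textbf{Step 1 (Two translations):}
For $0<p\le p_0:=\min\{\alpha/2,1/(2A)\}$, put $\epsilon=p/n$ and
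$\ell_\pm=f(\theta\pm\epsilon y^*)/f(\theta)$. If the translated point stays in
the cube, then
\[
\ell_\pm=\exp(\mp\epsilon\,\theta^\top y^*-\epsilon^2n/2),
\]
and otherwise $\ell_\pm=0$. The exponential is at most $e^{Ap}\le2$, and the
point leaves the cube with probability at most $\zeta p$. Using $e^t\ge1+t$ and
$\alpha n\le\E[\theta^\top y^*]\le An$, we obtain
\begin{equation}\label{eq:ratios}
\E\ell_-\ge1+\alpha p/2,\qquad\E\ell_+\ge1-(A+1)p .
\end{equation}

\smallskip\noindent\textbf{Step 2 (Errors are costly):}
Let $\Gamma$ be the gap between the two largest values of $g$. On
$\Omega_y+\epsilon y$, the maximizer is still $y$, and the gap is at least
$2\kappa p$. These translated sets are therefore disjoint, and
\[
\Prob(\Gamma\ge2\kappa p)\ge\E\sum_y\int_{\Omega_y}f(\theta+\epsilon y)\,d\theta
=\E\ell_+ .
\]
By~\eqref{eq:ratios}, $\Prob(\Gamma<t)\le C_2t$ for all $t>0$, where $C_2$
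depends only on $\alpha$ and $\kappa$. Hence
$\Prob(\hat y\ne y^*)\le C_2t+\mc L/t$. Optimizing over $t$ gives
\begin{equation}\label{eq:error}
\Prob(\hat y\ne y^*)\le2\sqrt{C_2\mc L}.
\end{equation}

\smallskip\noindent\textbf{Step 3 (Avoiding errors takes many measurements):}
Let $Q_\theta$ be the law of the procedure's history when the means are
$\theta$, with $h$ fixed. The output probabilities sum to one, so a change of
variables in each summand gives
\[
1=\E\sum_y\int f(\theta)\,Q_\theta(\hat y=y)\,d\theta
\ \ge\ \E\sum_y\int_{\Omega_y}f(\theta-\epsilon y)\,
Q_{\theta-\epsilon y}(\hat y=y)\,d\theta .
\]
The right side equals $\E[\ell_-Q_{\theta-\epsilon y^*}(\hat y=y^*)]$, where
$y^*$ is the maximizer at $\theta$. By~\eqref{eq:ratios} and $\ell_-\le2$,
\begin{equation}\label{eq:shifted}
\alpha p/2\le2\,\E\big[Q_{\theta-\epsilon y^*}(\hat y\ne y^*)\big].
\end{equation}

For any laws $Q,Q'$ and event $\mc E$, we have
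\[
\big(\sqrt{Q'(\mc E)}-\sqrt{Q(\mc E)}\big)^2
\le\int\big(\sqrt{dQ'}-\sqrt{dQ}\big)^2\le\mathrm{KL}(Q\|Q'),
\]
and so $Q'(\mc E)\le2Q(\mc E)+2\,\mathrm{KL}(Q\|Q')$. Every coordinate is
translated by $\pm\epsilon$. By the chain rule for adaptive
sampling~\cite[Lemma~15.1]{LS},
$\mathrm{KL}(Q_\theta\|Q_{\theta-\epsilon y^*})$ equals
$\epsilon^2/(2\sigma_1^2)$ times the expected number of measurements under
$Q_\theta$. Combining this with~\eqref{eq:error} and~\eqref{eq:shifted} yields
\[
\frac{\alpha p}{2}\le8\sqrt{C_2\mc L}+\frac{2p^2S}{n^2\sigma_1^2}.
\]
Thus either $\mc L$ is at least a constant times $p^2$, or $S$ is at least a
constant times $n^2/p$. Taking $p=p_0(n^2/T)^{1/3}$ proves the lemma.
\end{proof}

\subsection{Coverage Instances from Codes}

We need a graph whose competing deployments differ almost everywhere, although
all its interactions are local and of bounded strength. Locally testable codes
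provide this.

\begin{lemma}[Good locally testable codes~\cite{DELLM,PK}]\label{lem:ltc}
There are constants $\kappa\in(0,1]$ and $\omega$, and an infinite increasing
sequence of lengths with consecutive ratios at most $\omega$, with the
following property. For each length $k$ in the sequence, there is a binary
linear code $\mc C$ whose dimension and minimum distance are at least
$\kappa k$. It is defined by parity checks on at most $\omega$ bits each, every
bit occurs in at most $\omega$ checks, and a word at Hamming distance $d$ from
$\mc C$ violates at least $\kappa d$ checks.
\end{lemma}

The bound on checks per bit and the spacing of the lengths are features of the
cited constructions. Their bits are cells of bounded-degree complexes over
groups $\mathrm{PSL}_2$ whose orders have bounded consecutive ratios.

Write bit values as $\pm1$. The graph consists of $N$ \emph{units}, each built
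around a clique of \emph{sites}. A \emph{block} has one unit for each bit and
each check of $\mc C$, and hence at most $(1+\omega)k$ units. Bit $i$ has the
two sites $(i,\pm1)$, and a check has one site for each satisfying assignment
of its bits. We take $\lfloor N/((1+\omega)k)\rfloor$ blocks and complete the
count with single-site units. We then add three kinds of vertices, with
constants $r,W,M$ chosen in this order.
\begin{itemize}
\item \emph{Leaves.} Each bit site has $r$ pendant leaves.
\item \emph{Links.} For each check, each bit $i$ in it and each $\tau=\pm1$,
there are $W$ vertices adjacent to $(i,\tau)$ and to the sites of the check
that assign $-\tau$ to $i$.
\item \emph{Anchors.} Each unit has $M$ vertices adjacent to all its sites. A
path through one anchor of every unit makes the graph connected.
\end{itemize}
All edges have length one. A configuration is \emph{proper} if each unit has
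one robot on one of its sites. It is a \emph{code configuration} if, in
addition, every check robot agrees with the robots of its bits. Code
configurations correspond to a choice of one codeword per block. The cost of a
configuration $\eta$ means $\sum_vd_G(\eta,v)\phi_v$, which is a lower bound
for the cost of any state with these positions.

\begin{lemma}[Decoding]\label{lem:decode}
For every $r$ there are $W$ and $M$, independent of $k$ and $N$, with the
following property. Each configuration $\eta$ can be assigned a code
configuration whose cost, for every $\phi\in[1,2]^V$, is smaller by at least
the number of robots that $\eta$ places on leaves.
\end{lemma}

\begin{proof}
\emph{Making the configuration proper.} Suppose $k_0$ units have no occupied
site. Keep one robot on a site of every other unit, and move the $k_0$ surplus
robots to sites of the empty units. Every robot on a leaf is a surplus robot.

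In a proper configuration, all vertices are within distance $2$ of a robot, and
all anchors are at distance $1$. So a vertex whose distance increases either
held a surplus robot or is a non-anchor neighbor of a vertex that did. Let
$\Delta$ bound the number of non-anchor neighbors of a vertex; it does not
depend on $M$. These vertices add at most $4(1+\Delta)k_0$ to the cost.

Of the $Mk_0$ anchors of empty units, at most $3k_0$ were within distance $1$
of a robot. Each of the others saves at least $1$. With $M=4\Delta+8$, the net
saving is at least $k_0$.

\emph{Making it a code configuration.} The cost of a proper configuration is
\begin{equation}\label{eq:propercost}
\sum_{v\in V}\phi_v-\sum_{v\text{ occupied}}\phi_v
+\sum_{v\text{ leaf of an unoccupied site}}\phi_v
+\sum_{v\text{ link at distance }2}\phi_v .
\end{equation}
For a given check and bit, all $2W$ links are at distance $1$ if the two robots
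agree. Exactly $W$ of them are at distance $2$ otherwise.

Suppose a block has $I$ disagreements. Its bit robots form a word that violates
at most $I$ checks, and so lies at distance $d\le I/\kappa$ from a codeword.
Passing to that codeword moves $d$ bit robots and at most $I+\omega d$ check
robots. The two middle terms of~\eqref{eq:propercost} rise by at most
$(1+r+\omega)d+I$ in total, and the last term falls by at least $WI$. Any
$W\ge1+(1+r+\omega)/\kappa$ therefore suffices.
\end{proof}

\subsection{A Lower Bound on Expected Global Regret}

\begin{theorem}\label{th:lower}
There is an absolute constant $b_0$ with the following property. For all
$N,T\ge b_0$, there is an instance with unit edge lengths and independent,
identically distributed field values that satisfies Assumptions~\ref{as:graph}
and~\ref{as:prior} with $b=b_0$, and on which every policy has
\[
\E\Big[\sum_{t=1}^TR_t^*\Big]\ge c\min\big\{N\sqrt T,\ N^{4/3}T^{1/3}\big\}.
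\]
\end{theorem}

\begin{proof}
Use the graph above, with $\phi_v=3/2+s\theta_v$ and $s=1/(2A)$. Here the
$\theta_v$ are independent standard normals conditioned on $[-A,A]$, and $A$ is
fixed in Step~2.

\smallskip\noindent\textbf{Step 1 (Cost of a codeword):}
Fix a block, and let $\theta$ be the vector of values on its $n=2rk$ leaves.
For a codeword, set $y_v=1$ on the leaves of occupied sites and $y_v=-1$ on the
other leaves. The resulting set $\mc Y$ has pairwise distances at least
$\kappa n$, and each $y$ has sum zero. By~\eqref{eq:propercost}, up to a term
independent of the codeword, the block costs
\[
-\frac s2\big(y^\top\theta+h(y)\big),\qquad
h(y)=2\sum_{v\text{ occupied site of the block}}\theta_v .
\]
The function $h$ is independent of $\theta$. By Lemma~\ref{lem:decode}, the
global optimum is obtained by choosing the maximizer $y^*$ in each block.

\smallskip\noindent\textbf{Step 2 (The optimum is correlated with the leaves):}
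For the codeword $(w_1,\dots,w_k)$, we have $y^\top\theta=\sum_iw_i\Theta_i$,
where $\Theta_i$ is a signed sum of the $2r$ leaf values of bit $i$. The
$\Theta_i$ are independent and symmetric. By Khintchine's inequality,
$\E|\Theta_i|\ge c_0\sqrt r$ for an absolute constant $c_0>0$ and all $A\ge2$.

A linear code of dimension at least $\kappa k$ realizes every pattern on some
set of at least $\kappa k$ bits. Choose a codeword, depending only on the
$\Theta_i$ in this set, that matches their signs. The other terms have mean
zero, so $\E\max_yy^\top\theta\ge c_0\kappa k\sqrt r$.

The block has at most $(2+\omega2^\omega)k$ sites, so
$\E\max_y|h(y)|\le2(2+\omega2^\omega)k$. Also,
$\theta^\top y^*\ge\max_yy^\top\theta-2\max_y|h(y)|$. A large enough absolute
constant $r$ therefore gives $\E[\theta^\top y^*]\ge k=n/(2r)$.

Take $A$ from Lemma~\ref{lem:ident} with $\alpha=1/(2r)$, and $W,M$ from
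Lemma~\ref{lem:decode}. The degrees, the ratio $m/N$ and the precision $s^{-2}$
are now bounded by an absolute constant. Both assumptions hold for large $b_0$.

\smallskip\noindent\textbf{Step 3 (From a policy to a procedure):}
Let $k$ be the largest length in Lemma~\ref{lem:ltc} with $(1+\omega)k\le N$
and $2rk\le\sqrt T$. For large $b_0$ it exists, and
$k\ge c\min\{N,\sqrt T\}$. There are at least $cN/k$ blocks.

Run any policy for $T$ steps, choose one of these steps uniformly at random,
and decode its configuration by Lemma~\ref{lem:decode}. For a fixed block, this
is a procedure as in Lemma~\ref{lem:ident} with $\sigma_1=\sigma/s$. Indeed,
all field values other than those on its leaves are independent of $\theta$,
and they can be simulated given $h$.

Each measurement of a leaf requires a robot on that leaf. Lemmas~\ref{lem:decode}
and~\ref{lem:ident} thus give
\[
\E\Big[\sum_{t=1}^TR_t^*\Big]\ge\sum_{\text{blocks}}\Big(S+\frac s2T\mc L\Big)
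\ge c\,\frac Nk\,k^{4/3}T^{1/3}=cN(kT)^{1/3}.
\]
The lower bound on $k$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{th:local} needs some lower bound on $N$. Apply the proof above to
a single block for the code $\{-1,1\}$ of length one, which has no checks. This
gives a fixed graph with one robot on which $\E\sum_{t\le T}R_t$, being equal
to the global regret, is $\Omega(T^{1/3})$ for every policy.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have analyzed adaptive coverage when the team and its environment grow
together, under bounded local structure and a well-conditioned prior. Measured
against centroidal Voronoi partitions, a large enough team can learn the field
with expected regret $O(N+\log T)$. Measured against the global optimum, the
worst-case regret per robot is $\Theta(\sqrt T)$ for $T\le N^2$, and it is
$(NT)^{1/3}$ up to a factor $(\log T)^{1/3}$ for longer horizons. Thus, for
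large teams, the trade-off between exploration and exploitation nearly
disappears under the first benchmark and is unavoidable, in the worst case,
under the second.

Three questions remain open. The lower bound uses codes built from expanding
complexes, and we do not know the optimal global regret per robot on planar
graphs. The routine \Steer{} relocates robots over long distances, and it is
unclear whether the bound of Theorem~\ref{th:local} can be reached with
pairwise gossip alone. Finally, our constants grow very quickly with $b$, and
we do not know the smallest team for which exploration becomes free.

\end{document}
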